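\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Finite de Finetti Theorem for Gelfand--Tsetlin Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exchangeable binary vectors are the $0$--$1$ case of central random
Gelfand--Tsetlin patterns, for which the role of de Finetti's theorem is played
by the Edrei--Voiculescu theorem. We prove a finite form of that theorem with no
restriction on the entries: the first $k$ rows of a central pattern with $n$ rows
are within $Ck^2(\log n)^{30}/n$, in total variation, of a mixture of Voiculescu
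measures. Conversely, for $4\le k\le n$ the distance to every such mixture can be
at least $2-Cn^2/k^4$, the largest possible distance being $2$. The threshold for
an approximate representation is therefore $k=\sqrt n$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A {\em signature} of length $j$ is a vector of integers $\mu_1\ge\cdots\ge\mu_j$.
We write $\Sig_j$ for the set of these, and $|\mu|=\sum_i\mu_i$. For
$\mu\in\Sig_j$ and $\lambda\in\Sig_{j+1}$, the relation $\mu\prec\lambda$ means
that $\lambda_i\ge\mu_i\ge\lambda_{i+1}$ for all $i$. A {\em Gelfand--Tsetlin
pattern} with $n$ rows is a chain $\Lambda_1\prec\cdots\prec\Lambda_n$ with
$\Lambda_j\in\Sig_j$. A random pattern is {\em central} if it is conditionally
uniform given $\Lambda_n$, and an infinite pattern is central if all its initial
segments are. A pattern with entries in $\{0,1\}$ is determined by the binary
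variables $|\Lambda_j|-|\Lambda_{j-1}|$, and it is central exactly when these
are exchangeable.

The analogues of i.i.d.\ sequences are indexed by the {\em Voiculescu functions},
\[
\Phi(u)=\sum_{j\in\ZZ}\varphi_ju^j=e^{\gamma^+(u-1)+\gamma^-(u^{-1}-1)}
\prod_{i\ge1}\frac{(1+\beta_i^+(u-1))(1+\beta_i^-(u^{-1}-1))}
{(1-\alpha_i^+(u-1))(1-\alpha_i^-(u^{-1}-1))},
\]
whose parameters are nonnegative and summable, with $\beta_i^\pm\le1$. Let
$\dim\mu$ be the number of patterns with last row $\mu$. The {\em Voiculescu
measure} associated with $\Phi$ is the law of the infinite central pattern whose
$k$th row has probability mass function (p.m.f.)
\[
P^k_\Phi(\mu)=\dim\mu\;\det[\varphi_{\mu_i-i+j}]_{i,j=1}^k .
\]
By the Edrei--Voiculescu theorem \cite{edrei,voi,boyer,VK}, the law of any
infinite central pattern is a mixture of Voiculescu measures. This is the
classification of the characters of the infinite-dimensional unitary group, and
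for entries in $\{0,1\}$ it is de Finetti's theorem.

Finite forms of de Finetti's theorem are well understood. Diaconis and Freedman
\cite{DF} showed that $k$ out of $n$ exchangeable variables are within $O(k/n)$
of an i.i.d.\ mixture in total variation when the alphabet is fixed, and within
$O(k^2/n)$ whatever the alphabet. Gavalakis and Kontoyiannis \cite{GK} bounded
the relative entropy in the binary case by conditioning on the sum and using the
chain rule. The optimal order in relative entropy follows from a bound of
Stam \cite{stam,JGK}.

Here we ask how many rows of a finite central pattern can be represented in this
way when the entries are arbitrary. Write $Q_k$ for the p.m.f.\ of $\Lambda_k$,
and $\|P-Q\|=\sum_x|P(x)-Q(x)|$. Logarithms are natural, and $C,c$ denote
positive absolute constants.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $1\le k\le n$. For every central pattern with $n$ rows there is
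a probability measure $\pi$ on the Voiculescu functions, which may depend on $k$,
such that $M_{k,\pi}:=\int P^k_\Phi\,d\pi(\Phi)$ satisfies
\[
\|Q_k-M_{k,\pi}\|\le C\,\frac{k^2(\log n)^{30}}{n}.
\]
If $\Lambda_n$ is deterministic, then $\pi$ can be taken to be a point mass.
\end{theorem}

\begin{theorem}\label{thm:conv}
For all $4\le k\le n$ there is a central pattern with $n$ rows such that, for
every $\pi$,
\[
\|Q_k-M_{k,\pi}\|\ge2-C\,\frac{n^2}{k^4}.
\]
\end{theorem}

By centrality, the same bounds hold for the joint laws of the first $k$ rows.
Thus the worst-case error tends to $0$ if $k=o(\sqrt n/(\log n)^{15})$, and to
$2$ if $k/\sqrt n\to\infty$.

When $\Lambda_n=\lambda$ we write $Q_k^\lambda$ for $Q_k$. It lists the
proportions in which the irreducible representation $\lambda$ of $U(n)$ splits
on restriction to $U(k)$. If $\chi_\lambda$ is the normalised character, then the
mean of $\chi_{\Lambda_k}(u_1,\ldots,u_k)$ is
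$\chi_\lambda(u_1,\ldots,u_k,1,\ldots,1)$ under $Q_k^\lambda$, and it is
$\prod_i\Phi(u_i)$ under $P^k_\Phi$. So Theorem~\ref{thm:main} also approximates
every irreducible character by such a product, uniformly on $U(k)$.

The closest earlier result known to us is the uniform approximation theorem of
Borodin and Olshanski \cite{BO}, reproved by Petrov \cite{petrov}. It attaches a
function $\Phi$ to each $\lambda\in\Sig_n$, and states that
$Q_k^\lambda(\mu)-P^k_\Phi(\mu)\to0$ uniformly in $\lambda$, for {\em fixed} $k$
and {\em fixed} $\mu$. The limit theorems of \cite{VK,OOjack,GP} also keep $k$
fixed. A pointwise statement does not control total variation even for $k=1$,
since $Q^\lambda_k$ may be spread over arbitrarily many points. Related bounds,
which depend on a dimension parameter, appear in the quantum de Finetti theorems
of \cite{CKMR}.

As in \cite{GK}, we condition on the sufficient statistic, here $\lambda$. We
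then remove the long rows and columns of $\lambda$ one by one. Each removal
corresponds to a Markov step that is nearly geometric or Bernoulli, and the chain
rule for relative entropy adds up the errors. For the signature that remains,
both laws are given by Wronskians, and we show that their log-likelihood ratio
has a small Lipschitz constant. We rely on the determinantal formula of
\cite{BO,petrov} and on Crum's recursion \cite{crum}. We also trap measures
between stochastically ordered ones, a device used by Bufetov and Gorin
\cite{BG} to prove Thoma's theorem.

\section{Proof of the finite Edrei--Voiculescu theorem}

Let $n_0$ be the number of rows in Theorem~\ref{thm:main}, which may be assumed
large, and put $L=\log n_0$. Throughout this section the signature length $n$
and the level $k$ satisfy
\begin{equation}\label{eq:range}
n_0/2\le n\le2n_0,\qquad L^2\le k\le4\sqrt{n_0}/L^5 .
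\end{equation}
In particular $e^{-k}\le n_0^{-L}$. We drop $k$ from $Q^\lambda_k$ and
$P^k_\Phi$, put $d=n-k$, and write $A\lesssim B$ for $A\le CB$. Falling and
rising factorials are $(z)_j$ and $z^{(j)}$, the forward difference is $\Delta$,
and $D(\cdot\|\cdot)$ is relative entropy. A {\em line} of a partition is a row
or a column of its diagram. The partitions $\lambda^+$ and $\lambda^-$ consist of
the positive entries of $\lambda$ and of the absolute values of its negative
entries.

The {\em particles} of $\mu\in\Sig_k$ are the numbers $x_i=\mu_i-i$, so that
$\dim\mu\propto\prod_{i<j}(x_i-x_j)$. Let $Y$ be the set of particles of
$\lambda\in\Sig_n$ and $W(z)=\prod_{y\in Y}(z-y)$. By \cite{BO,petrov}, the
number of chains $\mu\prec\cdots\prec\lambda$, as a function of $\mu$, is
proportional to
\begin{equation}\label{eq:spline}
\frac{Q^\lambda(\mu)}{\dim\mu}\propto\det[B_{j-1}(x_i)]_{i,j=1}^k,\qquad
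B_j(x)=B_j^Y(x)=\sum_{y\in Y,\;y\ge x}\frac{(y-x+1)^{(d-1)}y^j}{W'(y)} .
\end{equation}
Translating $Y$ translates the $B_j$, up to a change of basis that does not
affect the determinant.

Call $\Phi$ {\em elementary} if it is the generating function of a finite sum of
independent variables, each of which is an integer constant or, up to sign,
Bernoulli or geometric. For such $\Phi$ and $\nu,\mu\in\Sig_k$, put
\[
G_\Phi(\nu,\mu)=\frac{\dim\mu}{\dim\nu}\det[\varphi_{(\mu_i-i)-(\nu_j-j)}].
\]
By the Cauchy--Binet formula these are Markov kernels, with
$G_\Phi G_\Psi=G_{\Phi\Psi}$ and $P_\Phi=G_\Phi(0,\cdot)$, and $|\mu|-|\nu|$ has
generating function $\Phi^k$. For a single geometric variable with ratio $q$,
$G_\Phi(\nu,\mu)$ is proportional to $q^{|\mu|}\dim\mu$ on the set
$\{\nu_i\le\mu_i\le\nu_{i-1}\}$, where $\nu_0=\infty$. For a Bernoulli variable
with odds $q$, the same holds on $\{\nu_i\le\mu_i\le\nu_i+1\}$.

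A function $f\ge0$ on $\ZZ^m$ is log-supermodular if
$f(a)f(b)\le f(a\wedge b)f(a\vee b)$. This property is preserved by products and
by summing out coordinates \cite{AD}. It holds for $\dim\mu$ and for the
indicators of the relations above, hence for
$(\nu,\mu)\mapsto\dim\nu\cdot G_\Phi(\nu,\mu)$. The FKG and Holley inequalities
\cite{FKG,holley} therefore apply to these kernels and to uniform patterns.

\begin{lemma}\label{lem:tilt}
Let $P=G_\Phi(\nu,\cdot)$ be positive on an order interval $B\subset\Sig_k$ with
$P(B)\ge1-\eta\ge3/4$. Let $Q=e^FP$ be a p.m.f.\ on $B$, where $F$ changes by at
most $\delta$ when one coordinate changes by one. Suppose that $|\mu|$ has
variance at most $v$ under $P^t\propto e^{t|\mu|}P$ for all $|t|\le\delta$, and
that $\delta^2v\le1/4$. Then
\[
D(Q\|P)\lesssim\delta^2v+\eta,\qquad\|Q-P\|\lesssim\delta v+\eta .
\]
\end{lemma}

\begin{proof}
We have $D(P\|P^t)\le\delta^2v/2$, so $P^t(B)\ge1/2$ by Pinsker's inequality.
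Under the conditional law $P^t_B$ the variance of $|\mu|$ is thus at most $2v$,
and the means of $|\mu|$ under $P_B^{\delta}$ and $P_B^{-\delta}$ differ by at
most $4\delta v$. The functions $\delta|\mu|\pm F$ are increasing. By FKG, both
$Q$ and $P_B$ lie stochastically between $P_B^{-\delta}$ and $P_B^{\delta}$.
Coupling each monotonically with $P_B^\delta$ gives $\mu\sim Q$ and
$\mu'\sim P_B$ with $\EE\sum_i|\mu_i-\mu_i'|\le8\delta v$. This proves the second
bound. The first follows from
$D(Q\|P_B)\le\EE[F(\mu)-F(\mu')]\le8\delta^2v$.
\end{proof}

For $\lambda\in\Sig_n$ define
\[
\bar\lambda=\frac{|\lambda|}{n},\qquad
\alpha=\frac1n\max_r|\lambda_r-\bar\lambda|,\qquad
n^2\sigma^2=\sum_r(\lambda_r-\bar\lambda)^2+\sum_{r<s}(\lambda_r-\lambda_s).
\]

\begin{lemma}\label{lem:tail}
Consider a uniform pattern with last row $\lambda\in\Sig_n$. The following hold
for all $k\le n$, with or without \eqref{eq:range}.

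{\rm(a)} For $t\ge1$, with probability at least $1-e^{-tk}$, all entries of
$\Lambda_k$ are within $Ct(\sigma\sqrt k+k(1+\alpha))$ of $\bar\lambda$.

{\rm(b)} If $\lambda$ is a partition with $w$ boxes and no line longer than
$\ell$, then $\Lambda_k$ has a line of length at least $N$ with probability at
most $[C(k+N)(w+N\ell)/(nN^2)]^N$.
\end{lemma}

\begin{proof}
(a) Let $X=\Lambda_1$. Formula \eqref{eq:spline} with $k=1$, summed by parts,
gives the identity (see also \cite{BO})
\[
\EE\prod_{r=1}^n(z+r-X)^{-1}=\prod_{r=1}^n(z+r-\lambda_r)^{-1}.
\]
Subtract $\bar\lambda$ from $X$, $z$ and all the $\lambda_r$. For real $z$ with
$|z|\ge3n(1+\alpha)$, put $a_r=1/(z+r)$ and $\tau=\sum a_r$. Since
$e^x\le(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le1/2$, and
$\sum\lambda_ra_r=n^{-1}\sum_{r<s}(\lambda_r-\lambda_s)(a_r-a_s)$, we get
\begin{equation}\label{eq:mgf}
\EE\,e^{\tau(X-\bar\lambda)}\le e^{C\sigma^2\tau^2},\qquad|\tau|\le c/(1+\alpha).
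\end{equation}
Now condition on $\Lambda_k=\mu$, and suppose that
$M=\max_i|\mu_i-\bar\lambda|\ge2$ is attained at $\mu_1$; the case of $\mu_k$ is
symmetric. Replacing $\mu$ by $(\mu_1,\mu_k,\ldots,\mu_k)$ decreases $X$
stochastically, and makes $X-\mu_k$ one part of a uniform composition of
$\mu_1-\mu_k\le2M$ into $k$ nonnegative parts. So $X\ge\mu_1-M/2$ with
conditional probability at least
$\prod_{i=1}^{k-1}(\lfloor M/2\rfloor+i)/(2M+i)\ge5^{-k}$. Hence, for $N\ge2$,
$\Pr(M\ge N)\le5^k\Pr(|X-\bar\lambda|\ge N/2)$, and Chernoff's bound completes
the argument.

(b) We use the shifted Schur functions of \cite{OOshift}. They satisfy
$s^*_{(N)}(\lambda)=\sum_{i_1\ge\cdots\ge i_N}\prod_j(\lambda_{i_j}-j+1)$ and
$\EE s^*_{(N)}(\Lambda_k)=s^*_{(N)}(\lambda)\,k^{(N)}/n^{(N)}$. Every nonzero term
of the sum has only positive factors. So $s^*_{(N)}(\mu)\ge N!$ if $\mu_1\ge N$,
while for $\tau=N/(2(w+N\ell))$,
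\[
s^*_{(N)}(\lambda)\le\tau^{-N}\prod_i(1-\tau\lambda_i)^{-1}\le(2e(w+N\ell)/N)^N .
\]
Markov's inequality gives the bound for rows. For columns use $s^*_{(1^N)}$,
which is $s^*_{(N)}$ of the transposed diagram, and for which the factor
$k^{(N)}/n^{(N)}$ becomes $(k)_N/(n)_N$.
\end{proof}

\medskip\noindent{\bf Removing long lines.}
A {\em removal} $\lambda\to\lambda'$, of length $\ell$ and with centre $m$, is one
of the following operations, or its mirror image under change of sign.
\begin{itemize}
\item[] {\em Row:} $\lambda'=(\lambda_2,\ldots,\lambda_n)$, where $m$ is a real
number and $\ell=\lambda_1-m$.
\item[] {\em Column:} $\lambda'=(\lambda_1-1,\ldots,\lambda_\ell-1,0,
\lambda_{\ell+1},\ldots,\lambda_n)$, where $m=0$ and $\ell$ is the number of
positive entries. We require $\ell\le2n/3$ and $\max_r|\lambda_r|\le2n$.
\end{itemize}
The removal is {\em admissible} if $\ell\ge kL^5$, and both $Q^\lambda$ and
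$Q^{\lambda'}$ give probability at least $1-e^{-k\sqrt L}$ to
\[
B=\{\mu:\max_i|\mu_i-m|\le N\},\qquad N=kL^4(1+\ell/n).
\]

\begin{lemma}\label{lem:peel}
Let $\lambda^\circ$ be obtained from $\lambda$ by at most $n_0$ admissible
removals, of lengths $\ell_1,\ldots,\ell_J$. Then there is an elementary $\Psi$
such that
\[
\|Q^\lambda-Q^{\lambda^\circ}G_\Psi\|\lesssim\frac1n+
\Big(\frac{k^3L^8}{n^2}\sum_{i=1}^J\Big(1+\frac n{\ell_i}\Big)\Big)^{1/2}.
\]
If all $\ell_i\le n_0$, the last term can be replaced by $Jk^2L^4/n$. A row of
length $\ell$ contributes to $\Psi$ a geometric factor, of the same sign as the
row, whose ratio $q$ satisfies $1-q\lesssim n/\ell$.
\end{lemma}

\begin{proof}
Consider one removal. If $Y'=Y\cup\{h\}$ and $|Y|=k+p$, then comparing terms in
\eqref{eq:spline} gives
\[
p\,B^Y_j(x)=(x-h)B^{Y'}_j(x)+(p+h-x)B^{Y'}_j(x+1).
\]
For a column, let $Y$ be the particles of $\lambda$ and $h=-\ell$; then $Y'-1$
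is the set of particles of $\lambda'$. For a row, let $Y'$ be the particles of
$\lambda$ and $h=\lambda_1-1$; then $Y+1$ is the set of particles of $\lambda'$,
and we solve the recursion using $B_j(x)=0$ for very negative $x$. In both cases,
up to a change of basis, $B^\lambda_j(x)=\sum_{x'}B_j^{\lambda'}(x')\kappa(x',x)$,
where the nonzero entries of $\kappa$ are
\begin{align*}
\text{column:}\quad&\kappa(x',x')=\frac{d-\ell-x'}d,\qquad
\kappa(x',x'+1)=\frac{\ell+x'+1}d,\\
\text{row:}\quad&\kappa(x',x)=\frac{d-1}{\lambda_1-x'+d-1}
\prod_{z=x'+1}^{x}\frac{\lambda_1-z}{\lambda_1-z+d-1},\qquad x'\le x<\lambda_1 .
\end{align*}
Both matrices act triangularly on polynomials. The first has diagonal
coefficients $(d+1+j)/d$, and the second has eigenfunctions $(\lambda_1-1-x)_j$.
So by Cauchy--Binet $Q^\lambda=Q^{\lambda'}K$, where
$K(\nu,\mu)=c_0\det[\kappa(x_i',x_j)]\dim\mu/\dim\nu$ has unit row sums. For a
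row, $K\ge0$. For a column, $0<c_0\le1$ and $K(\nu,\cdot)\ge0$ for $\nu\in B$.
In either case $\sum_\mu|K(\nu,\mu)|\le C^k$ on the support of $Q^{\lambda'}$.

Let $G$ be the geometric kernel with ratio $\ell/(\ell+d-1)$ for a row, and the
Bernoulli kernel with odds $\ell/(d-\ell+1)$ for a column. Define $B'$ like $B$,
with $2N$ in place of $N$. For $\nu\in B$ let $T(\nu,\cdot)$ be $K(\nu,\cdot)$
conditioned on $B'$, and otherwise let $T(\nu,\cdot)=G(\nu,\cdot)$. Then
\[
\|Q^\lambda-Q^{\lambda'}T\|\lesssim C^kQ^{\lambda'}(B^c)+Q^\lambda(B^c)\le e^{-k}.
\]

Fix $\nu\in B$. Chernoff's bound for $|\mu|-|\nu|$ gives $G(\nu,B')\ge1-e^{-k}$.
Inside $B'$ the two kernels have the same support, an order interval. Moving a
particle from $z-1$ to $z$ multiplies $K(\nu,\mu)/\dim\mu$ by
$(\lambda_1-z)/(\lambda_1-z+d-1)$ for a row, and by $(\ell+z)/(d-\ell-z+1)$ for
a column. Here $|z-m|\le3N=o(\ell)$. So Lemma~\ref{lem:tilt} applies with
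$\delta\lesssim kL^4/\ell$ and $v\lesssim k(\ell/n)(1+\ell/n)$, and gives
\[
D(T(\nu,\cdot)\|G(\nu,\cdot))\lesssim\frac{k^3L^8}{n^2}\Big(1+\frac n\ell\Big),
\qquad
\|T(\nu,\cdot)-G(\nu,\cdot)\|\lesssim\frac{k^2L^4}{n}\Big(1+\frac\ell n\Big).
\]
Finally, start two Markov chains from $Q^{\lambda^\circ}$, one with the kernels
$T$ and one with the kernels $G$. The first ends within $O(Je^{-k})$ of
$Q^\lambda$. The chain rule, data processing and Pinsker's inequality give the
first claim, and the triangle inequality gives the second.
\end{proof}

\medskip\noindent{\bf Comparing Wronskians.}
Fix an integer $p\ge1$, numbers $R,S>0$ with $RS\ge4p$, and a finite interval $I$
in a translate of $\ZZ$. For complex functions $f$ on $I$, and formal power series
$U(x,s)=\sum_jU_j(x)s^j$, define
\begin{equation}\label{eq:norm}
|f|_*=\sum_{m=0}^p\frac{R^m}{m!}\max|\Delta^mf|,\qquad
\|U\|_\rho=\sum_j|U_j|_*\,\rho^j .
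\end{equation}
These norms are submultiplicative by Leibniz's rule. For distinct
$x_1,\ldots,x_p\in I$ let
\[
Z_U(x_1,\ldots,x_p)=\frac{\det[\partial_s^{j-1}e^{x_is+U(x_i,s)}|_{s=0}]_{i,j=1}^p}
{\prod_{i<j}(x_j-x_i)} .
\]
If the exponential is multiplied by $a(x)b(s)$, then the determinant is multiplied
by $b(0)^p\prod a(x_i)$.

\begin{lemma}\label{lem:wr}
If $\|U\|_S$ and $\|\tilde U\|_S$ are at most $RS/8$, then $Z_U$ and
$Z_{\tilde U}$ do not vanish. When one $x_i$ moves to a vacant neighbouring site,
$\log|Z_U/Z_{\tilde U}|$ changes by at most $2\|U-\tilde U\|_S/R$.
\end{lemma}

\begin{proof}
Suppose first only that $\|U\|_S\le RS/4$. Let $x_p$ move from $x$ to $x+1$, and
put $I_i=\{x_{i+1},\ldots,x_{p-1},x,x+1\}$ for $0\le i<p$. On $I_i$ use the norms
\eqref{eq:norm} with $\Delta^mf/m!$ replaced by the divided differences of order
$m$ at distinct points of $I_i$. Each such divided difference is an average of
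values of $\Delta^mf/m!$, so restriction to $I_0$ does not increase norms. The
map $\delta_if(y)=(f(y)-f(x_i))/(y-x_i)$, from functions on $I_{i-1}$ to
functions on $I_i$, has norm at most $1/R$. Put $U^0=U$ and
\[
U^i=U^{i-1}+\log(1+\delta_i\partial_sU^{i-1}),\qquad V_i(\rho)=\|U^i\|_\rho .
\]
The series $V_i$ is dominated coefficientwise by $V_{i-1}-\log(1-V_{i-1}'/R)$.
The functions $V_{i-1}$ and $V_{i-1}'$ are convex, so whenever
$V_{i-1}'(\rho)\le R/2$ we have
\[
V_i(\rho)\le V_{i-1}(\rho+2/R),\qquad V_i'(\rho)\le V_{i-1}'(\rho+2/R).
\]
Now $V_0'(S/2)\le2V_0(S)/S\le R/2$ and $2p/R\le S/2$. By induction, all the $U^i$
are well defined, and $V_i(\rho)\le RS/4$ and $V_i'(\rho)\le R/2$ for
$\rho\le S/2-2i/R$.

Let $u_0(y)=e^{ys+U(y,s)}$. Let $u_i(y)$ be the Wronskian of
$u_0(x_1),\ldots,u_0(x_i),u_0(y)$ divided by that of
$u_0(x_1),\ldots,u_0(x_i)$. Crum's recursion states that
$u_i(y)=u_{i-1}(y)\,\partial_s\log(u_{i-1}(y)/u_{i-1}(x_i))$. Hence
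$u_i(y)=e^{ys+U^i(y,s)}\prod_{j\le i}(y-x_j)$, and so
$Z_U=\exp\sum_iU^{i-1}(x_i,0)\ne0$. The move multiplies $Z_U$ by $e^{\zeta(U)}$,
where
\[
\zeta(U)=U^{p-1}(x+1,0)-U^{p-1}(x,0),\qquad|\zeta(U)|\le V_{p-1}(0)/R\le S/4 .
\]
The function $\zeta$ is holomorphic on the ball of radius $RS/4$. By Cauchy's
estimate it is $(2/R)$-Lipschitz on the ball of radius $RS/8$.
\end{proof}

The first application is to signatures of large variance with no outlying entry.

\begin{lemma}\label{lem:large}
If $\sigma^2\ge kL^6(1+\alpha)^2$, then
$\|Q^\lambda-P_\Phi\|\lesssim k^2L^2/n$ for some elementary $\Phi$.
\end{lemma}

\begin{proof}
Translate so that $0\le\bar\lambda<1$. In this proof we use centred coordinates:
$s_r=\frac{n+1}2-r$, $y_r=\lambda_r+s_r$, $x_i=\mu_i-i+\frac{k+1}2$, and
$W(z)=\prod(z-y_r)$. Following \cite{BO}, put
\[
\omega=\frac nz,\qquad u=\frac{1+\omega/2}{1-\omega/2},\qquad
\Phi(u)=\prod_r\frac{z-s_r}{z-y_r}
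=\prod_r\frac{1+(\frac12-\frac{s_r}n)(u-1)}{1+(\frac12-\frac{y_r}n)(u-1)} .
\]
After cancellation, the numerators are Bernoulli factors. The denominators are
geometric factors, up to sign and shift, with means at most $1+\alpha$. So $\Phi$
is elementary. Its mean is $\bar\lambda$ and its variance is
$\sum(y_r^2-s_r^2)/n^2=\sigma^2+\bar\lambda^2/n$. Expanding each factor gives
\begin{equation}\label{eq:cgf}
\log\Phi(e^\tau)=\bar\lambda\tau+\tfrac12(\sigma^2+\bar\lambda^2/n)\tau^2
+O(\sigma^2(1+\alpha)|\tau|^3),\qquad|\tau|\le c/(1+\alpha).
\end{equation}
Thus \eqref{eq:mgf}, and with it Lemma~\ref{lem:tail}(a), holds for $P_\Phi$ too.
Let $A$ be a large absolute constant, and set
\[
p=k,\qquad R=A\sigma\sqrt k,\qquad S=R/\sigma^2,\qquad
\omega_0=L\sqrt k/\sigma\le L^{-2}(1+\alpha)^{-1}.
\]
Let $I$ be the set of sites with $|x|\le R$. Under either law, all particles lie
in $I$ with probability at least $1-e^{-k}$.

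Put $f_d(z)=(z-d/2+1)^{(d-1)}$. The function $B_j(x)$ is a constant multiple of
the integral of $f_d(z-x)z^j/W(z)$ from $-i\infty$ to $i\infty$, along any path
that crosses the real axis once, at distance less than $d/2$ from $x$. The unit
circle in $u$ corresponds to the imaginary axis in $z$. Hence both
$Q^\lambda/\dim$ and $P_\Phi/\dim$ are proportional to
$\det[\int\omega^{j-1}g(x_i,\omega)\Phi(u)\,d\omega]$, with
\[
g^Q=\frac{f_d(z-x)z^{k+1}}{\prod_r(z-s_r)}\qquad\text{and}\qquad
g^P=u^{-x}(1-\omega^2/4)^{-(k+1)/2},
\]
respectively. In each case we split the $j$th integral, $0\le j<k$, into the part
over $[-i\omega_0,i\omega_0]$ and a remainder $E_j(x)$.

{\em The main parts.} Take complex $|x|\le4R$, $|s|\le2S$ and
$|\omega|\le2\omega_0$. Let $h(t)=\log(1-t\omega/n)$. Then $\log g^Q$ is the sum
of $h$ over $d-1$ consecutive points centred at $x$, minus its sum over $n$
consecutive points centred at $0$. Replacing the sums by integrals costs
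$O(|\omega|^2/n)$. The resulting function of $x$ has second derivative
$O(|\omega|^2/n)$. At $x=0$ it has derivative $-\log u+O(k|\omega|/n)$ and value
$-\frac{k+1}2\log(1-\omega^2/4)+O(k^2/n)$. Therefore
\[
|\log(g^Q/g^P)|\le C(|x\omega|+k)^2/n\le\varepsilon:=CA^2k^2L^2/n .
\]
Let $g=g^P(g^Q/g^P)^\zeta$, where $|\zeta|\le k/\varepsilon$. By \eqref{eq:cgf},
$g\,\Phi\,e^{\sigma^2s\omega}=e^{\psi(\omega)}$ with
\[
\psi(\omega)=\tfrac12\sigma^2\omega^2-(x-\sigma^2s)\omega+V(\omega),\qquad|V|\le Ck,
\]
where $C$ does not depend on $A$ once $n_0$ is large. For
$|\omega|\le3\omega_0/2$, Cauchy's estimates give $V'=O(\sigma^2\omega_0/L^2)$ and
$V''=O(\sigma^2/L^2)$. So $\psi$ has a unique critical point $\omega_c$ there,
$|\omega_c|\lesssim A\omega_0/L$, and
$\psi(\omega_c)=-(x-\sigma^2s)^2/(2\sigma^2)+O(k)$. Move the segment of
integration to $\omega_c+i[-\omega_0,\omega_0]$. On the two connecting pieces
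$\operatorname{Re}\psi\le-kL^2/4$. On the new segment
$\psi(\omega_c+it)=\psi(\omega_c)-\frac12\sigma^2t^2(1+O(L^{-2}))$. It follows that
\[
H(x,s):=\int_{-i\omega_0}^{i\omega_0}e^{\psi}d\omega
=\frac i\sigma\exp\Big(-\frac{x^2}{2\sigma^2}-\frac{\sigma^2s^2}2+xs+U(x,s)\Big),
\]
with $U$ holomorphic in $(x,s,\zeta)$ and $|U|\le Ck$. Write $U^P$ and $U^Q$ for
its values at $\zeta=0$ and $\zeta=1$. Cauchy's estimates give
\begin{equation}\label{eq:U}
\|U^P\|_S,\ \|U^Q\|_S\le Ck\le A^2k/16=RS/16,\qquad
\|U^Q-U^P\|_S\lesssim\varepsilon .
\end{equation}

{\em The remainders.} We claim that in both cases, for $j<k$ and $m\le k$,
\begin{equation}\label{eq:rem}
|\Delta^mE_j|\le\omega_0^{j+m+1}n^{Ck}e^{-kL^2/4}\quad\text{on }I .
\end{equation}
Put $T=n/\omega_0$, and let $x_0$ be real with $|x_0|\le R$. We have
$\sum(y_r-x_0)^2\ge n^2\sigma^2$, and each term is $O(n^2\sigma^2/(kL^6))$. So the
$2k+1$ points $y_r$ farthest from $x_0$ are at distance at least
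$\sigma\sqrt{n/2}$ from it. For each of these points,
\begin{equation}\label{eq:far}
|x_0+iT-y_r|\le n\,|x_0+it-y_r|,\qquad t\in\mathbb R .
\end{equation}

For $Q^\lambda$, take $x_0=x+m/2$, and note that
$\Delta_x^mf_d(z-x)=\pm(d-1)_mf_{d-m}(z-x_0)$. Integrate along the polygonal path
through $-iT$, $x_0-iT$, $x_0+iT$, $iT$. On the horizontal pieces
$\omega=\pm i\omega_0(1+o(1))$, so $|\Phi|\le e^{-kL^2/3}$. The estimate for
$g^Q$, with $k+m$ in place of $k$, then gives
\[
|f_{d-m}(z-x_0)/W(z)|\le T^{-k-m-1}e^{-kL^2/4}.
\]
The zeros of $f_{d-m}(z-x_0)$ are the $d-m-1$ points of $y_1+\ZZ$ nearest to
$x_0$. Pair them, in order of distance, with the $y_r$ nearest to $x_0$. On the
vertical piece, the modulus of each paired ratio is nondecreasing in
$|\operatorname{Im}z|$, and \eqref{eq:far} applies to the unpaired $y_r$. So the
last bound holds there with an extra factor $n^{2k+1}$. Since
$\omega^jg^Q\Phi\,d\omega=-n^{j+1}z^{k-1-j}f_d(z-x)\,dz/W(z)$, we obtain
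\eqref{eq:rem}.

For $P_\Phi$, the remainder is an integral over $z=it$ with $|t|\le T$, and the
integrand of $\Delta^mE_j$ is at most $|u-1|^{j+m}|\Phi(u)|\,|du|$. Pair the $s_r$
with the $y_r$ in order of absolute value. Again each ratio is nondecreasing in
$|t|$. For the $j+m+2$ farthest pairs use instead \eqref{eq:far} and
$|it-s_r|/|iT-s_r|\le\omega_0/|u-1|$. This gives
$|\Phi(u)|\le e^{-kL^2/3}(n\omega_0/|u-1|)^{j+m+2}$, and integrating over
$|u-1|\gtrsim\omega_0$ proves \eqref{eq:rem}.

{\em Conclusion.} The two determinants are, up to constants, the Wronskians at
$s=0$ of the functions $H+\sum_{j<k}E_j(\sigma^2s)^j/j!$. We have
$\|1/H\|_S\le\sigma e^{CA^2k}$ and $R\omega_0\le n$. So by \eqref{eq:rem} the
added sum changes $U$ by at most $e^{-k}$ in norm. By \eqref{eq:U} and
Lemma~\ref{lem:wr}, $\log(Q^\lambda/P_\Phi)$ has Lipschitz constant
$\delta\lesssim\varepsilon/R$ on the configurations in $I$. Apply
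Lemma~\ref{lem:tilt}, with $v\lesssim k\sigma^2$, to $Q^\lambda$ conditioned on
these configurations, and use Pinsker's inequality.
\end{proof}

\medskip\noindent{\bf Signatures of small variance.}
Consider a partition with $w\lesssim nk/L^2$ boxes whose longest line has length
$\ell$, and put
\[
N=N(w)=\lceil L+(Lkw/n_0)^{1/2}\rceil ,
\]
so that $w/n\le N\le k/5$. Call the partition {\em negligible} if $w\le kL^8$,
and {\em flat} if it is not negligible and $\ell NL\le w$. In either case
$\ell\le n/L$. Since $w\le\ell^2$, a flat partition also has $N\le\ell/L$. Let
$a_i,b_i$ be the modified Frobenius coordinates, that is, the arm and leg lengths
of the diagonal boxes increased by $1/2$. They sum to $w$. Define
\[
\Psi(v)=\prod_i\frac{1+b_iv}{1-a_iv},\qquad\Phi_\lambda(u)=\Psi((u-1)/n).
\]

\begin{lemma}\label{lem:flat}
Let $\lambda\in\Sig_n$ be a flat partition. On the partitions contained in the
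$N\times N$ square, $Q^\lambda$ and $P_{\Phi_\lambda}$ are positive, and
$\log(Q^\lambda/P_{\Phi_\lambda})$ changes by $O(N^2/w)$ when a box is added.
\end{lemma}

\begin{proof}
We count the $d$-step chains from $\mu$ to $\lambda$ by \eqref{eq:spline} at
levels $N$ and $N+d$, with all coordinates translated by $N$. The particles are
then $x_i=\mu_i+N-i\in I=\{0,\ldots,2N\}$. Put
\[
\Psi_x(v)=\prod_i\frac{1-(N-\frac12-b_i)v}{1-(N-\frac12+a_i)v}\cdot
\frac{\prod_{i=0}^{x-1}(1-iv)}{\prod_{i=0}^{N-1}(1-iv)} .
\]
Then
\[
\frac{(z-x+1)^{(d-1)}z^{N-1-j}}{W(z)}
=\frac{z^{x-1-j}\,\Psi_x(1/z)}{\prod_{i=0}^x(z+d-i)} .
\]
The residues of this function sum to zero, so $-B_{N-1-j}(x)$ is the sum of those
at $-d,\ldots,x-d$. Substitute $v=1/z$, and use
$\prod_{i=0}^x(1+(d-i)v)^{-1}=\EE(1+(d-\xi)v)^{-x-1}$, where $\xi$ is a sum of
$x$ independent uniform variables on $[0,1]$. We find that $Q^\lambda/\dim$ is
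proportional to the Wronskian at $s=0$ of the $N$ functions $H^Q(x_i,s)$, where
\[
H^Q(x,s)=\frac1{x!}\,\EE\Big[(d-\xi)^{-x-1}\,
\partial_v^x\big(\Psi_x(v)e^{(e^s-1)wv}\big)\big|_{v=-1/(d-\xi)}\Big].
\]
The same holds for $P_{\Phi_\lambda}/\dim$ and the function $H^P$ obtained by
replacing $d-\xi$ with $n$ and $\Psi_x$ with $\Psi$.

Take $p=N$, $R=8N$ and $S=1$. Temporarily replace $\Psi_x$ by $\Psi_{x'}$, with
an independent variable $x'\in I$, and treat $\xi$ as an indeterminate. We work
in the Banach algebra of power series in $s$ and $\xi$, weighted at radii $1$ and
$d/2$, whose coefficients are functions of $(x,x')$ with norm
$\sum_{a,b\le N}R^{a+b}\max|\Delta_x^a\Delta_{x'}^bf|/(a!\,b!)$. Setting $x'=x$
does not increase norms. The operators $f\mapsto xf(x-1)$ and
$f\mapsto\sum_{i<x}f(i)$ have norm at most $10N$, as does the function $x$.

Let $(\tilde\Psi,v_0)$ be either $(\Psi,-1/n)$ or $(\Psi_{x'},-1/(d-\xi))$. Write
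\[
w^{-1}(\log\tilde\Psi)'(v_0+\tau/w)=1+\sum_{m\ge0}q_m\tau^m,\qquad
[q]=\sum_m\|q_m\|(100N)^m .
\]
We have $(\log\Psi)'=\sum_jp_jv^{j-1}$ with $p_1=w$ and $|p_j|\le w\ell^{j-1}$.
The corresponding coefficient for $\Psi_{x'}$ differs from $p_j$, in norm, by at
most $j(j-1)wN(2\ell)^{j-2}+2(10N)^{j+1}$. Also $\|v_0\|\le2/d\le5N/w$. Summing
these series at radius $105N/w$ gives
\begin{equation}\label{eq:q}
[q^P],\ [q^Q]\lesssim\ell N/w\le1/L,\qquad
[\,q^Q|_{\xi=0}-q^P\,]\lesssim N^2/w+\ell k/n^2\lesssim N^2/w .
\end{equation}

Let $T_rf(x)=xf(x-1)/r(x-1)$, with $T_rf(0)=0$, and consider the equation
\[
r=1+\sum_{m\ge0}q_me^{-(m+1)s}\,T_r^m1 .
\]
On the ball $\|r-1\|\le1/10$ we have $\|T_r\|\le12N$, and $r\mapsto T_r^m1$ is
$(24N)^m$-Lipschitz. So the right-hand side is a contraction of the ball. Its
fixed point satisfies $\|r-1\|\lesssim[q]$, and is $O(1)$-Lipschitz in $q$. The
products $\gamma_x=e^{xs}\prod_{i<x}r(i)$ obey
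$\gamma_{x+1}=e^s\gamma_x+\sum_mq_m(x)_m\gamma_{x-m}$, which is Leibniz's rule for
the derivatives of a function in terms of its logarithmic derivative. Hence
\[
\partial_v^x\big(\tilde\Psi(v)e^{(e^s-1)wv}\big)\big|_{v=v_0}
=\tilde\Psi(v_0)e^{(e^s-1)wv_0}\,w^xe^{xs+U_0},\qquad U_0=\sum_{i<x}\log r(i).
\]
Here $\|U_0\|\lesssim N/L$, and $U_0$ is $O(N)$-Lipschitz in $q$.

It remains to average over $\xi$ in $H^Q$. The part of the logarithm that depends
on $\xi$ is
\[
\Gamma(\xi)=-(x+1)\log(1-\xi/d)+\log\Psi_{x'}(v_0)+(e^s-1)wv_0+U_0 .
\]
It has norm $O(N)$ at radius $d/2$. So $e^{\Gamma(\xi)-\Gamma(0)}-1$ has norm
$O(N^2/n)$ at radius $10N$. The $m$th difference in $x$ of $\EE\xi^j$ is at most
$(j)_m(2N)^{j-m}$, so $|\EE\xi^j|_*\le(10N)^j$. Thus averaging changes $\Gamma(0)$
by $O(N^2/n)$ in norm. Up to a constant, $\log\Psi_x(-1/d)$ also has norm
$O(N^2/n)$. Altogether,
\[
H^Q=b^Q(s)\frac{(w/d)^x}{x!}e^{xs+U^Q},\qquad
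H^P=b^P(s)\frac{(w/n)^x}{x!}e^{xs+U^P},
\]
where $\|U^Q\|_1,\|U^P\|_1\le N=RS/8$ and, by \eqref{eq:q},
$\|U^Q-U^P\|_1\lesssim N^3/w$. Since $\log(n/d)\lesssim N^2/w$, the result follows
from Lemma~\ref{lem:wr}.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose that $|\lambda^+|+|\lambda^-|\lesssim nk/L^2$, and that each of
$\lambda^\pm$ is flat or negligible. Then
$\|Q^\lambda-P_\Phi\|\lesssim k^2L^8/n$ for some elementary $\Phi$.
\end{lemma}

\begin{proof}
For a flat side put $\Phi^\pm=\Phi_{\lambda^\pm}$ and $N^\pm=N(|\lambda^\pm|)$.
For a negligible side put $\Phi^\pm=1$ and $N^\pm=0$. Let
$\Phi(u)=\Phi^+(u)\Phi^-(1/u)$, and let $B$ be the order interval of those $\mu$
for which each $\mu^\pm$ fits in the $N^\pm\times N^\pm$ square.

A uniform pattern with last row $\lambda$ is a pair of independent uniform
patterns with last rows $\lambda^\pm$, conditioned on having between them at most
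$j$ nonzero entries in row $j$, for every $j$. This event is decreasing, so by FKG
each $\mu^\pm$ is stochastically dominated by $Q^{\lambda^\pm}$. In particular
$\EE|\mu^\pm|\le k|\lambda^\pm|/n$. Using this on a negligible side, and
Lemma~\ref{lem:tail}(b) on a flat side, we get
\begin{equation}\label{eq:B}
Q^\lambda(B^c)\lesssim k^2L^8/n+(C/L)^L,
\end{equation}
where the first term is needed only if a negligible side is nonempty.

Next we show that on $B$, for a constant $c_1$,
\begin{equation}\label{eq:fact}
\frac{Q^\lambda(\mu)}{\dim\mu}=c_1\,\frac{Q^{\lambda^+}(\mu^+)}{\dim\mu^+}\,
\frac{Q^{\lambda^-}(\mu^-)}{\dim\mu^-}\,(1+O(e^{-k})).
\end{equation}
It suffices to prove that, with probability $1-O(e^{-k})$, a uniform chain from
$\mu^+$ to $\lambda^+$ has at most $j/2$ nonzero entries in every row $j>k$; the
other side is the same. Condition on the first $N^+$ entries of all the rows. The
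remaining entries form a uniform $d$-step chain from the empty partition to
$(\lambda^+_i)_{i>N^+}$, conditioned on a decreasing event. By FKG and
Lemma~\ref{lem:tail}(b), at least $j/4$ of them are nonzero in row $j$ with
probability at most $[C(|\lambda^+|/(nj)+1/L)]^{j/4}\le e^{-j}$. As $N^+\le k/5$,
summing over $j$ proves \eqref{eq:fact}.

Both estimates transfer to $P_\Phi$. Delete the negligible sides, and multiply
$n$ and all modified Frobenius coordinates by an odd integer $M$, keeping $k$ and
$B$ fixed. The proofs above used only bounds on the number of boxes and the line
lengths divided by $n$, so they hold uniformly in $M$. The normalised Frobenius
coordinates do not depend on $M$, so the approximation theorem of
\cite{VK,OOjack} shows that the three laws in \eqref{eq:fact} converge pointwise,
as $M\to\infty$, to $P_\Phi$, $P_{\Phi^+}$ and $P_{\Phi^-}$. Hence
$P_\Phi(B^c)\le n^{-2}$, and on $B$,
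\[
\log(Q^\lambda/P_\Phi)=\text{const}+F^+(\mu^+)+F^-(\mu^-)+O(e^{-k}).
\]
Here $F^\pm$ vanish at the empty partition. On a flat side with $w$ boxes,
Lemma~\ref{lem:flat} gives $F^\pm$ the Lipschitz constant $O(N^2/w)$.

If $w<n/k$, then $N\lesssim L$, so $|F^\pm|\lesssim L^2|\mu^\pm|/w\le1$. The
mean of $|F^\pm|$ under $Q^\lambda(\cdot\,|B)$ is then $O(kL^2/n)$. Dividing this
law by $e^{F^\pm}$ and renormalising therefore changes it by $O(kL^2/n)$, and the
term $O(e^{-k})$ is removed in the same way. If $w\ge n/k$, then
$N^2/w\lesssim kL^2/n$. So Lemma~\ref{lem:tilt} applies to the resulting law, with
$\delta\lesssim kL^2/n$ and $v\lesssim k^2$. Pinsker's inequality and
\eqref{eq:B} finish the proof.
\end{proof}

\medskip\noindent{\sc Proof of Theorem~\ref{thm:main}.}
By convexity we may take $\Lambda_n=\lambda$, and we may assume
$k^2L^{30}\le n_0$. The distance between two central laws is nondecreasing in the
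level, so we first replace $k$ by $\max(k,\lceil L^2\rceil)$. Both this level and
$\lceil kL^8\rceil$ satisfy \eqref{eq:range}. We will make $o(n_0)$ removals, so
the lengths satisfy it too. Each error below is $O(k^2L^8/n)$, with $k$ the level
in use at that point. In terms of the original $k$ this is $O(k^2L^{28}/n)$.

{\em Step 1.} As long as the current signature satisfies
\[
4kL^6\le\sigma^2<kL^6(1+\alpha)^2,
\]
delete the entry farthest from the mean, stopping after at most
$J=\lceil kL^8\rceil$ deletions. Each deletion is a removal with centre
$\bar\lambda$ and length $\ell=n\alpha>n$. It moves the mean by at most $2\alpha$,
and it lowers $n^2\sigma^2$ by at least $\ell^2\ge n^2\sigma^2/(4kL^6)$. It is
admissible by Lemma~\ref{lem:tail}(a) with $t=\sqrt L$. If $\lambda^\circ$ is the
final signature, Lemma~\ref{lem:peel} gives
$\|Q^\lambda-Q^{\lambda^\circ}G_\Psi\|\lesssim k^2L^8/n$.

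{\em Step 2.} Suppose that all $J$ deletions were made. During the last $J-2k$ of
them, $n^2\sigma^2$ fell by a factor of at least $e^{L^2/5}$. So the difference
$\rho$ between the extreme entries of $\lambda^\circ$ is at most $n^{-4}\ell_i$
for each $i\le2k$. Among the first $2k$ deleted rows, $k$ have the same sign, say
positive. Let $q_1,\ldots,q_k$ be their ratios and $G$ the product of their
kernels. After a translation, $Q^{\lambda^\circ}$ is supported on signatures
$\nu$ with entries in $[0,\rho]$.

Write $\rho$ also for the constant signature. By log-supermodularity,
$G(\nu,\cdot)/G(0,\cdot)$ is increasing, and $G(\nu,\cdot)$ is stochastically
dominated by $G(\rho,\cdot)$. Evaluating the three laws on the increasing set
$\{G(\nu,\cdot)>G(0,\cdot)\}$, we get
\[
\|G(\nu,\cdot)-G(0,\cdot)\|\le\|G(\rho,\cdot)-G(0,\cdot)\|
=2\Big(1-\prod_iq_i^\rho\Big)\lesssim n^{-2}.
\]
The equality holds because $G(0,\mu)\propto s_\mu(q_1,\ldots,q_k)\dim\mu$ on
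$\mu\ge0$, and the Schur polynomials satisfy
$s_\mu=(q_1\cdots q_k)^\rho s_{\mu-\rho}$. The kernels commute, so
$Q^{\lambda^\circ}G_\Psi$ is within $O(n^{-2})$ of $P_\Psi$, and this case is
finished.

In the other cases it suffices to approximate $Q^{\lambda^\circ}$ by some
$P_\Phi$, since $P_\Phi G_\Psi=P_{\Phi\Psi}$. If $\lambda^\circ$ satisfies
$\sigma^2\ge kL^6(1+\alpha)^2$, then Lemma~\ref{lem:large} does this.

{\em Step 3.} There remains the case $\sigma^2<4kL^6$. Rename $\lambda^\circ$ as
$\lambda$, and raise the level from $k$ to $\lceil kL^8\rceil$, again called $k$.
Now $\sigma^2\le4k/L^2$. Translate so that a median entry of $\lambda$ is zero.
Then the columns of $\lambda^\pm$ have length at most $n/2$, and
\[
|\lambda^+|+|\lambda^-|\le\frac2n\sum_{r<s}(\lambda_r-\lambda_s)\le8nk/L^2 .
\]
While some side is neither flat nor negligible, remove its longest line, with
centre $0$. In a first phase do this only on sides with $w\ge n_0/k$ boxes, taking
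the longer line when there is a choice. The second phase consists of the
remaining removals.

A removed line has length $\ell>w/(NL)$ with $w>kL^8$, and so $\ell\ge kL^5$. Any
line longer than $n_0$ lies on a side that is eligible in the first phase. Hence,
when a line of length $\ell$ is removed, $\max|\lambda_r|\le\max(\ell,n_0)$. Also
$n^2\sigma^2\le\sum\lambda_r^2+n\sum|\lambda_r|$. So before and after the removal
we have $\sigma^2\lesssim k(1+\ell/n)$, $\alpha\lesssim1+\ell/n$ and
$|\bar\lambda|\lesssim k$. By Lemma~\ref{lem:tail}(a), every removal is admissible.

Let $w_i$ be the number of boxes on the relevant side just before the $i$th
removal. Then $\sum\ell_i/w_i\lesssim L$. In the first phase
$\ell_i/w_i\ge1/(kL)$, so there are $O(kL^2)$ removals, and
\[
\sum_i\frac n{\ell_i}\le\sum_i\frac{\ell_i}{w_i}\cdot\frac{nL^2N(w_i)^2}{w_i}
\lesssim kL^5 .
\]
In the second phase $N(w_i)\lesssim L$, so there are $O(L^3)$ removals, all with
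$\ell_i\le n_0$. The first bound of Lemma~\ref{lem:peel} for the first phase, and
the second bound for the second phase, give a total error $O(k^2L^7/n)$.
Lemma~\ref{lem:two} applies to the signature that is left.\hfill$\Box$

\section{Proof of the converse}

We may assume that $k^2/n$ exceeds a large constant. Let $m=\lfloor k/2\rfloor$,
and let $\lambda$ have $m$ entries equal to $M$ and $n-m$ zeros. We let
$M\to\infty$ with $k$ and $n$ fixed. Let $A_\mu$ be the diagonal matrix with
entries $\mu_i-i+\frac{k+1}2$, conjugated by an independent Haar unitary matrix.
For Hermitian $\Theta$ with eigenvalues $t_j$, the formulas of Weyl and
Harish-Chandra give
\begin{equation}\label{eq:kir}
\EE\,e^{i\tr\Theta A_\mu}=\chi_\mu(e^{it_1},\ldots,e^{it_k})
\prod_{a<b}\frac{\sin((t_a-t_b)/2)}{(t_a-t_b)/2}.
\end{equation}
Using this at levels $k$ and $n$, we see that under $Q^\lambda_k$ the vector
$\mu/M$ converges in law to the spectrum of $B=ZZ^*$, where $Z$ is a $k\times m$
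corner of a Haar matrix in $U(n)$. Define
\[
\mathcal A=\Big\{x:\ x_1\ge\cdots\ge x_m>0=x_{m+1}=\cdots=x_k,\quad
\tau(x):=\frac{\sum x_i^2}{(\sum x_i)^2}\le\frac1k+\frac1m-\frac1{2n}\Big\}.
\]

The second and fourth moments of Haar measure give $\EE\tr B=km/n$ and
$\EE\tr B^2=km(n(k+m)-km-1)/(n(n^2-1))$. Therefore
\[
\frac{\EE\tr B^2}{(\EE\tr B)^2}=\frac1k+\frac1m-\frac1n+O(k^{-2}).
\]
A Haar matrix is $O(n^{-1/2})$ times the conditional mean of a standard complex
Gaussian matrix given its polar factor. So Jensen's inequality gives
$\EE\tr B^3\lesssim k^4/n^3$. By the Poincar\'e inequality on $U(n)$ \cite{MM},
$\operatorname{Var}\tr B^j\lesssim n^{-1}\EE\tr B^{2j-1}$ for $j=1,2$, and so both
traces have relative variance $O(k^{-2})$. By Chebyshev's inequality, the spectrum
of $B$ lies in $\mathcal A$ with probability at least $1-Cn^2/k^4$. After
increasing $C$, the same holds for a compact subset $\mathcal K\subset\mathcal A$.
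Let $E_M$ be the event that $\mu/M$ is within $\varepsilon_M$ of $\mathcal K$. If
$\varepsilon_M\to0$ slowly enough, then
$\liminf_MQ^\lambda_k(E_M)\ge1-Cn^2/k^4$.

It now suffices to show that
$\limsup_M\sup_\Phi P^k_\Phi(E_M)\le Cn^2/k^4$. Suppose that
$P^k_{\Phi_M}(E_M)\to\eta>0$ along a subsequence. The variable $\Lambda_1$ has
generating function $\Phi_M$, so its law is log-concave. On $E_M$ it is $O(M)$,
because it lies between the extreme entries of $\Lambda_k$. Hence $\Lambda_1/M$
has bounded mean and variance. Pass to a further subsequence along which these
converge, as do the ordered parameters $\alpha_j^\pm/M$. Then $\Phi_M(e^{it/M})$
converges to a function of the form
$e^{i\gamma t-st^2/2}\prod_je^{-ia_jt}/(1-ia_jt)$. By \eqref{eq:kir}, $\mu/M$
converges in law to the spectrum of
\[
X=\gamma I+\sqrt s\,H+\sum_ja_j(g_jg_j^*-I),
\]
where $H$ is a GUE matrix and the $g_j$ are standard complex Gaussian vectors,
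all independent. (These are the ergodic laws of \cite{OV}.) This spectrum lies in
$\mathcal K$ with probability at least $\eta$.

If $s>0$, or if at least $k$ of the $a_j$ are nonzero, then $X$ has a density.
Its spectrum is then simple, which is impossible since $k-m\ge2$. So $s=0$, and
the number $r$ of nonzero $a_j$ is less than $k$. Then $X$ has one deterministic
eigenvalue of multiplicity $k-r$, and its other eigenvalues are simple. This
forces $r=m$ and $X=\sum_{j\le m}a_jg_jg_j^*$ with all $a_j>0$.

Write $X/\tr X=\sum p_je_je_j^*$, where the $e_j=g_j/|g_j|$ are independent
uniform unit vectors, independent of $p$. Put $y=\sum p_j^2\ge1/m$. For $i<j$ the
variables $|e_i^*e_j|^2$ are pairwise independent, with mean $1/k$ and variance
at most $1/k^2$. So, given $p$, the statistic
$\tau=\sum_{i,j}p_ip_j|e_i^*e_j|^2$ has mean $1/k+(1-1/k)y$ and variance at most
$2y^2/k^2$. This mean exceeds the threshold in $\mathcal A$ by at least
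$y(m/(2n)-1/k)\ge cyk/n$. Chebyshev's inequality gives $\eta\le Cn^2/k^4$, and
Theorem~\ref{thm:conv} follows on taking $M$ large.\hfill$\Box$

\medskip\noindent{\bf Remarks.}
The mixing measure in Theorem~\ref{thm:main} is the law of a function $\Phi$ that
is computed from $\Lambda_n$ and $k$ by the procedure above. Its parameters are
read off from the removed lines and from the signature that remains.

The exponent $30$ has not been optimised, and we do not know whether any
logarithm is needed. Theorem~\ref{thm:conv} locates the threshold, but it gives
no lower bound on the rate when $k=o(\sqrt n)$. For entries in $\{0,1\}$ the
bounds of \cite{DF,stam} are better than Theorem~\ref{thm:main}, which should be
compared with the alphabet-free bound of \cite{DF}. Finally, although relative
entropy is used throughout, the proof discards events of small probability, so
its conclusion is in total variation only.

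\end{document}
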